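# The exact exponents of D-gap error bounds for set-valued mixed variational inequalities with a sublinear term

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Gong, Li and Zhou bound the error in a $g$-strongly monotone, Lipschitz, compact-valued mixed variational inequality by the square root of a D-gap function, provided that the minimizing selection lies near the solution. We find the exponent that survives when this proviso is dropped. The Hilbert space is separable and infinite-dimensional, and the convex term is $\varphi(x)=\sup_{y\in Q}\langle -y,x\rangle$, where $Q$ is a finite-dimensional closed convex set with more than one point.

Without further assumptions, the best exponent is $1/4$ for every such $Q$. For problems that are regular at the solution (for example, when $g$ has a Lipschitz derivative), the exponent $1/(4-2\gamma)$ is always valid if and only if all affine sections of $Q$ have a Hölder error bound of order $\gamma$. For an $n\times n$ semidefinite constraint, the best exponent for regular problems is therefore $2^{n-2}/(2^n-1)$. The examples use the quadratic kernel, nonconvex values and a non-surjective $g$. The method also gives the sharp worst-case primal and dual error bounds for semidefinite KKT systems under the second-order sufficient condition alone.

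**Keywords:** variational inequality; D-gap function; Hölder error bounds; semidefinite constraints

**Mathematics Subject Classification:** 47J20, 90C31, 90C22

## 1. INTRODUCTION

Throughout, $H$ is a separable infinite-dimensional real Hilbert space, and $C(H)$ is the family of its nonempty compact subsets. The data are maps $T:H\to C(H)$ and $g:H\to H$ and a proper lower semicontinuous convex function $\varphi$. The problem $GSMVIP(T,g,\varphi)$ asks for $\bar u\in H$ and $\bar w\in T(\bar u)$ with

$$\langle \bar w,v-g(\bar u)\rangle+\varphi(v)-\varphi(g(\bar u))\ge0\quad\text{for all }v\in H,\tag{1.1}$$

that is, $-\bar w\in\partial\varphi(g(\bar u))$. We concentrate on

$$\varphi_Q(x)=\sup_{y\in Q}\langle -y,x\rangle,\tag{1.2}$$

where $Q$ is a nonempty closed convex subset of a finite-dimensional subspace $E\subset H$. This covers two standard cases.

(1) If $Q$ is the unit ball of a norm on $E$, then $\varphi_Q(x)$ is the dual norm of the projection $P_Ex$.

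(2) If $Q$ is a cone, then $\varphi_Q$ is the indicator function of its dual cone in $H$. Then (1.1) is a conic complementarity problem.

Gap and D-gap functions with a general kernel go back to [2,3]. Square-root error bounds for single-valued problems involving $g$ appear in [4], nonsmooth nonmonotone problems are treated in [5,6], and set-valued quasi-variational inequalities in [7].

In [1], Zhang, Gong, Li and Zhou introduce a D-gap function $D_{\alpha\beta}$ for (1.1), whose definition involves a minimization over $w\in T(u)$. They assume that $T$ is $g$-strongly monotone and that $T$ and $g$ are Lipschitz. Their Theorem 4.2 bounds $\|u-\bar u\|$ and $\|w^*_\alpha-\bar w\|$ by multiples of $\sqrt{D_{\alpha\beta}(u)}$ at those $u$ where the minimizer $w_\alpha^*$ satisfies

$$\|w_\alpha^*-\bar w\|\le h(T(u),T(\bar u)).\tag{1.3}$$

Here $h$ is the Hausdorff distance. Since (1.3) refers to the unknown solution, it is natural to ask what remains true without it.

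We answer this question for the functions (1.2). Under the other hypotheses of [1], the best exponent is $1/4$ whenever $Q$ is not a point (Theorems 3.1 and 4.1). For problems that are regular at the solution (Definition 2.4), Theorem 4.2 determines the valid exponents from the geometry of $Q$. Some cases follow.

| $\varphi_Q$ | Best exponent over regular problems |
|---|---|
| $Q$ polyhedral | $1/2$ |
| $\ell_p$ norm, $2\le p<\infty$, $\dim E\ge2$ | $1/3$ |
| $\ell_p$ norm, $1<p\le2$, $\dim E\ge2$ | $p/(2p+2)$ |
| $n\times n$ semidefinite constraint | $2^{n-2}/(2^n-1)$ |
| $Q$ the exponential cone | $1/4$ |

The loss occurs because the elements of $T(\bar u)$ behave like Lagrange multipliers. The closest earlier work accordingly concerns conic KKT systems. There, Lipschitz error bounds are known under the second-order sufficient condition together with a strict constraint qualification [11] or calmness of the multiplier map [12]. General perturbation theory gives the primal exponent $1/2$, and a $2\times2$ semidefinite example of Bonnans and Shapiro has exponent $2/3$ [10, Example 4.54].

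Theorem 5.2 assumes only the second-order condition. It shows that the sharp primal and dual exponents, in terms of the KKT residual, are $2^{m-1}/(2^m-1)$ and $1/(2^m-1)$, where $m$ is the corank of the constraint matrix. I am not aware of an earlier statement of these exponents.

Two ingredients are borrowed. One is Sturm's error bound for linear matrix inequalities, with his worst-case example [8]. The other is the Ekeland-type passage between error bounds and subgradient inequalities [13,14]. For a convex least-squares problem, that passage already produces the exponent $2-\gamma$ used below.

## 2. Definitions and assumptions

The letter $C$ denotes constants that may depend on the data but not on the variable point.

**Definition 2.1** [1] A *kernel* is a continuously differentiable function $\Phi:H\times H\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies, for some $\lambda,k>0$,

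$$\Phi(x,v')\ge\Phi(x,v)+\langle\nabla_2\Phi(x,v),v'-v\rangle+\lambda\|v'-v\|^2,$$

$$\|\nabla_2\Phi(x,v')-\nabla_2\Phi(x,v)\|\le k\|v'-v\|.$$

The *quadratic kernel* is $\frac12\|x-v\|^2$.

Since $\nabla_2\Phi(x,x)=0$, every kernel satisfies

$$\Phi(x,v)\ge\lambda\|x-v\|^2,\qquad\|\nabla_2\Phi(x,v)\|\le k\|x-v\|.\tag{2.1}$$

For $\mu>0$ put

$$M_\mu(u,w)=\max_{v\in H}\{\langle w,g(u)-v\rangle-\varphi(v)-\mu\Phi(g(u),v)\},$$

and let $v_\mu(u,w)$ be the unique maximizer. Fix $0<\alpha<\beta$. The D-gap function is

$$D(u)=D_{\alpha\beta}(u)=\min_{w\in T(u)}M_\alpha(u,w)-\min_{w\in T(u)}M_\beta(u,w).$$

This is the function of [1], with the common term $\varphi(g(u))$ cancelled as it is there. The minima exist because $M_\mu(u,\cdot)$ is lower semicontinuous. We write $w_\alpha^*$ for any minimizer in the first term.

**Definition 2.2** The problem is *admissible* if it has a solution $(\bar u,\bar w)$ and there are $\delta,L,t>0$ such that, for all $u,u'\in H$, $w\in T(u)$ and $w'\in T(u')$,

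$$\langle w-w',g(u)-g(u')\rangle\ge\delta\|u-u'\|^2,$$

$$h(T(u),T(u'))\le L\|u-u'\|,\qquad\|g(u)-g(u')\|\le t\|u-u'\|.$$

These are the hypotheses on $T$ and $g$ in [1, Theorem 4.2]. Monotonicity of $\partial\varphi$ makes $\bar u$ unique.

**Definition 2.3** An admissible problem *has exponent* $\theta\in[\frac14,\frac12]$ if

$$\|u-\bar u\|\le C\big(D(u)^\theta+D(u)^{1/2}\big)\quad\text{for all }u\in H.$$

**Lemma 2.1** In an admissible problem, all $w_1,w_2\in T(\bar u)$ and $u\in H$ satisfy

$$|\langle w_1-w_2,g(u)-g(\bar u)\rangle|\le Lt\|u-\bar u\|^2.$$

**Proof:** Choose $w\in T(u)$ with $\|w-w_2\|\le L\|u-\bar u\|$. Since $\langle w-w_1,g(u)-g(\bar u)\rangle\ge0$, we have

$$\langle w_1-w_2,g(u)-g(\bar u)\rangle\le\langle w-w_2,g(u)-g(\bar u)\rangle\le Lt\|u-\bar u\|^2.$$

Now exchange $w_1$ and $w_2$. ∎

**Remark 2.1** Admissibility implies $\|g(u)-g(u')\|\ge(\delta/L)\|u-u'\|$. If $g$ is onto, take $g(u)=g(\bar u)+s(w_1-w_2)$ in Lemma 2.1 and let $s\to0$. This gives $T(\bar u)=\{\bar w\}$, so (1.3) is automatic. This is a form of the known collapse of continuous monotone maps to single-valued maps; see [15]. In finite dimension $g$ is onto by invariance of domain, which is why we take $H$ infinite-dimensional.

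**Definition 2.4** Let $N_0$ be the closed linear span of $T(\bar u)-T(\bar u)$. An admissible problem is *regular* if

$$\|P_{N_0}(g(u)-g(\bar u))\|\le C\|u-\bar u\|^2\quad\text{for }u\text{ near }\bar u.\tag{2.2}$$

By Lemma 2.1, this holds when $\dim N_0<\infty$. It also holds when $g$ has a Lipschitz derivative near $\bar u$, since the lemma then makes $N_0$ orthogonal to the range of $g'(\bar u)$.

**Definition 2.5** Let $0<\gamma\le1$. The set $Q$ has *$\gamma$-Hölder sections* if, for every affine subspace $\mathcal A\subset E$ meeting $Q$ and every bounded set $B$, there is $C$ such that

$$\operatorname{dist}(y,Q\cap\mathcal A)\le C\operatorname{dist}(y,\mathcal A)^\gamma\quad\text{for all }y\in Q\cap B.\tag{2.3}$$

We use three elementary facts.

(F1) The relation $-y\in\partial\varphi_Q(v)$ holds exactly when $y\in Q$ and $y$ minimizes $\langle\cdot,v\rangle$ over $Q$.

(F2) For a linear map $S$ on a finite-dimensional space, $\operatorname{dist}(\xi,\ker S)\le C\|S\xi\|$.

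(F3) If $\mathcal A$ meets the interior of $Q$ in $E$, then (2.3) holds with $\gamma=1$. Indeed, suppose $Q$ contains the closed ball of radius $s$ about $a\in\mathcal A$, and put $\varepsilon=\operatorname{dist}(y,\mathcal A)$. Then $(sP_{\mathcal A}y+\varepsilon a)/(s+\varepsilon)$ lies in $Q\cap\mathcal A$ and is within $C\varepsilon$ of $y$.

## 3. The D-gap function and error bounds of $GSMVIP(T,g,\varphi)$

In this section the problem is admissible and the kernel is arbitrary. Given $u$, write

$$x=g(u),\quad\bar x=g(\bar u),\quad w=w_\alpha^*,\quad v=v_\beta(u,w),\quad y=w+\beta\nabla_2\Phi(x,v),$$

$$d=\|u-\bar u\|,\qquad r=\|x-v\|.$$

**Lemma 3.1** We have

$$D(u)\ge(\beta-\alpha)\lambda r^2,\qquad-y\in\partial\varphi(v),\qquad\|y-w\|\le\beta kr.\tag{3.1}$$

Moreover, every $\hat w$ with $-\hat w\in\partial\varphi(\bar x)$ satisfies

$$\langle w-\hat w,x-\bar x\rangle\le\|w-\hat w\|\,r+\beta kr(td+r).\tag{3.2}$$

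**Proof:** As in [1, Lemma 4.1],

$$D(u)\ge M_\alpha(u,w)-M_\beta(u,w)\ge(\beta-\alpha)\Phi(x,v).$$

The inclusion in (3.1) is the optimality condition for $v$, and both inequalities follow from (2.1). Next,

$$\langle w-\hat w,x-\bar x\rangle=\langle w-\hat w,x-v\rangle+\langle w-y,v-\bar x\rangle+\langle y-\hat w,v-\bar x\rangle.$$

The last term is nonpositive by monotonicity of $\partial\varphi$, and $\|v-\bar x\|\le td+r$. This gives (3.2). ∎

**Theorem 3.1** Every admissible problem has exponent $1/4$.

**Proof:** We have $\|w-\bar w\|\le Ld+\operatorname{diam}T(\bar u)$. By (3.2) with $\hat w=\bar w$,

$$\delta d^2\le C(r+dr+r^2).$$

Hence $d\le C(\sqrt r+r)$, and (3.1) gives $r\le C\sqrt{D(u)}$. ∎

To estimate $w_\alpha^*$, we use the set

$$\Lambda=\{\hat w\in\bar w+N_0:\ -\hat w\in\partial\varphi(\bar x)\}.$$

It contains every $\hat w$ for which $(\bar u,\hat w)$ solves (1.1).

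**Theorem 3.2** Suppose that $\varphi=\varphi_Q$ and that $Q$ has $\gamma$-Hölder sections. Then every regular problem has exponent $1/(4-2\gamma)$. Moreover, whenever $D(u)$ is sufficiently small,

$$\operatorname{dist}(w_\alpha^*,\Lambda)\le C\,D(u)^{\gamma/(4-2\gamma)}.\tag{3.3}$$

**Proof:** Where $D(u)$ exceeds a fixed positive number, Theorem 3.1 gives $d\le C\sqrt{D(u)}$. We may therefore assume that $D(u)$ is small. Then $\varepsilon=d+r$ is small too.

Choose $w^\circ\in T(\bar u)$ with $\|w-w^\circ\|\le Ld$. By (3.1), $\|y-w^\circ\|\le C\varepsilon$. Thus $y$ stays bounded, and

$$\|P_{N_0^\perp}(y-\bar w)\|\le C\varepsilon.$$

By (F1), both $y$ and $\bar w$ lie in $Q$, and

$$0\le\langle y-\bar w,\bar x\rangle\le\langle y-\bar w,\bar x-v\rangle\le C\varepsilon.$$

Define $S\xi=(P_{N_0^\perp}\xi,\langle\xi,\bar x\rangle)$ for $\xi\in E$, and put $\mathcal A=\bar w+\ker S$. Then $\Lambda=Q\cap\mathcal A$ by (F1), and $\operatorname{dist}(y,\mathcal A)\le C\varepsilon$ by (F2). Hence (2.3) gives $\hat w\in\Lambda$ with

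$$\|w-\hat w\|+\|w^\circ-\hat w\|\le C\varepsilon^\gamma.\tag{3.4}$$

The point $\hat w$ need not belong to $T(\bar u)$, so strong monotonicity does not apply to it directly. However, $\hat w-w^\circ\in N_0$. By (2.2), (3.2) and (3.4),

$$\delta d^2\le\langle w-w^\circ,x-\bar x\rangle\le\langle w-\hat w,x-\bar x\rangle+C\varepsilon^\gamma d^2\le C\varepsilon^\gamma r+C\varepsilon^\gamma d^2.$$

For small $\varepsilon$ we absorb the last term and obtain $d^2\le C\varepsilon^\gamma r$. If $d>r$, this gives $d^{2-\gamma}\le Cr$. If $d\le r$, then $\varepsilon\le2r$. In both cases

$$\varepsilon\le Cr^{1/(2-\gamma)}\le CD(u)^{1/(4-2\gamma)}.$$

Together with (3.4), this proves both assertions. ∎

## 4. Sharpness of the error bounds of $GSMVIP(T,g,\varphi_Q)$

In this section $\varphi=\varphi_Q$ and the kernel is quadratic. The parameters $0<\alpha<\beta$ are arbitrary, and the Lipschitz constants of the examples depend on $\beta$. Fix a unit vector $e_0\perp E$ and put $\rho=3(\beta+1)$.

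The first lemma lets us prescribe which element of $T(u)$ the D-gap function selects.

**Lemma 4.1** Let $x=g(u)\perp e_0$, $w^\circ\in T(u)$ and $-y\in\partial\varphi_Q(v)$. Assume that

(i) $\langle w,x\rangle$ is constant for $w\in T(u)$;

(ii) $\|w^\circ-y\|\le\|x\|$;

(iii) $|\langle w,e_0\rangle|>(\beta+1)\|x\|$ for all $w\in T(u)\setminus\{w^\circ\}$.

Then $w^\circ$ is the unique minimizer of both $M_\alpha(u,\cdot)$ and $M_\beta(u,\cdot)$ on $T(u)$, and

$$D(u)\le\frac{\beta-\alpha}{2}\Big(\|x-v\|+\frac2\alpha\|w^\circ-y\|\Big)^2.$$

**Proof:** By (F1) and the characterization of the projection $P_Q$, the point

$$v_\mu=x+\mu^{-1}\big(P_Q(w-\mu x)-w\big)$$

satisfies the optimality condition defining $v_\mu(u,w)$. Substitution gives

$$M_\mu(u,w)=\langle w,x\rangle-\frac\mu2\|x\|^2+\frac1{2\mu}\operatorname{dist}(w-\mu x,Q)^2.$$

Let $\mu\le\beta$. At $w^\circ$, the distance is at most $(\beta+1)\|x\|$. At every other element of $T(u)$ it is larger, because $Q$ and $x$ are orthogonal to $e_0$. This proves the first assertion. Consequently,

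$$D(u)=M_\alpha(u,w^\circ)-M_\beta(u,w^\circ)\le\frac{\beta-\alpha}2\|x-v_\alpha(u,w^\circ)\|^2.$$

Finally, $y=P_Q(y-\alpha v)$ and $P_Q$ is nonexpansive, so

$$\alpha\|x-v_\alpha(u,w^\circ)\|=\|w^\circ-P_Q(w^\circ-\alpha x)\|\le2\|w^\circ-y\|+\alpha\|x-v\|.\qquad∎$$

We first show that Theorem 3.2 fails without regularity, even for a half-space constraint or for $\varphi(x)=|\langle x,e\rangle|$.

**Theorem 4.1** If $Q$ has more than one point, then some admissible problem has no exponent greater than $1/4$.

**Proof:** Take $\bar w\in Q$ and a unit vector $e\in E$ such that $\bar w+se\in Q$ for small $s>0$. Extend $e_0$ to an orthonormal sequence $e_0,f,f_1,f_2,\dots$ in $E^\perp$ whose orthogonal complement $H_1$ in $E^\perp$ is infinite-dimensional.

For positive numbers $s_j,d_j$, put

$$b_j=\frac{d_j}{s_j}\Big(e+\sum_{i<j}\frac{s_i}{d_i}f_i\Big),\qquad p_j=f_j+b_j,\qquad c_j=s_je-d_jf_j.$$

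Choose these numbers inductively, starting from $d_0=1$. First take $s_j\le d_{j-1}/100$ with $\bar w+s_je\in Q$. Then take $d_j$ so small that

$$\|b_j\|\le\min\{1/10,\ d_j^{\,1-1/j}\}.$$

In particular, $d_j\le s_j/10$. Direct calculation gives

$$\langle c_i,p_j\rangle=0\quad(i\le j),\qquad0\le\langle c_i,p_j\rangle=\frac{s_id_j}{s_j}\le\frac{d_j}{1000}\quad(i>j).\tag{4.1}$$

*The map $g$.* The functions $\chi_j(\tau)=(d_j-2|\tau-d_j|)_+$ are 2-Lipschitz and have disjoint supports. Hence

$$\xi(\tau)=\tau f+\sum_j\chi_j(\tau)(p_j-f)$$

is a Lipschitz curve, with $\xi(d_j)=d_jp_j$. The function $\ell(x)=\langle x,f\rangle+\|P_{f^\perp}x\|$ is $\sqrt2$-Lipschitz, and

$$\ell(\xi(\tau))=\tau+\sum_j\chi_j(\tau)(\|p_j\|-1)$$

increases with slope at least $4/5$. Therefore

$$\|\xi(\tau)-\xi(\tau')\|^2\ge\tfrac14|\tau-\tau'|^2.\tag{4.2}$$

Identify the domain $H$ isometrically with $\mathbb R\oplus H_1$, and set $g(\tau,\zeta)=\xi(\tau)+\zeta$.

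*The map $T$.* Let $\eta_i(\tau)=\min\{1,(2-|\tau|/s_i)_+\}$. For $u=(\tau,\zeta)$, let $T(u)$ consist of the points

$$w_i(u)=\bar w+g(u)+\eta_i(\tau)c_i+\rho|\tau-d_i|e_0\qquad(i\ge1)$$

and their limit $w_\infty(u)=\bar w+g(u)+\rho|\tau|e_0$. This set is compact. Since $\|c_i\|\le2s_i$, the maps $w_i$ are uniformly Lipschitz, so $T$ is Lipschitz. The pair $(0,\bar w)$ solves (1.1).

For strong monotonicity, we claim that

$$\eta_i(\tau)\,|\langle c_i,\xi(\tau)-\xi(\tau')\rangle|\le\tfrac1{16}|\tau-\tau'|^2.\tag{4.3}$$

We may assume $|\tau|<2s_i$. Then $|\tau|\le d_j/50$ for every $j<i$, so $\langle c_i,\xi(\tau)\rangle=0$ by (4.1). Also $\langle c_i,\xi(\tau')\rangle=0$ unless $\chi_j(\tau')>0$ for some $j<i$. In that case its modulus is at most $d_j^2/1000$, while $|\tau-\tau'|\ge d_j/4$. This proves (4.3).

Apply (4.3) to each of the two indices; the index $\infty$ contributes no such term. With (4.2), this gives

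$$\langle w_i(u)-w_{i'}(u'),g(u)-g(u')\rangle\ge\tfrac18\|u-u'\|^2.$$

The problem is therefore admissible.

*The D-gap values.* At $u_j=(d_j,0)$ we have $x=d_jp_j$ and $d_j\le\|x\|\le1.1d_j$. Apply Lemma 4.1 with

$$w^\circ=w_j(u_j),\qquad y=\bar w+s_je,\qquad v=d_jf_j.$$

The inclusion $-y\in\partial\varphi_Q(v)$ holds because $v\perp E$. Condition (i) follows from (4.1), since $\eta_i(d_j)=0$ for $i>j$. Condition (ii) follows from

$$w^\circ-y=x-v=d_jb_j.$$

Every other element of $T(u_j)$ has $e_0$-component at least $\rho d_j/2$, which gives (iii). Thus

$$D(u_j)\le Cd_j^{\,4-2/j},\qquad\|u_j-\bar u\|=d_j\to0.$$

This excludes every exponent greater than $1/4$. ∎

**Theorem 4.2** For every nonempty closed convex $Q\subset E$ and every $\gamma\in(0,1]$, the following are equivalent.

(a) $Q$ has $\gamma$-Hölder sections.

(b) Every regular problem with $\varphi=\varphi_Q$ has exponent $1/(4-2\gamma)$.

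(c) Every regular problem with $\varphi=\varphi_Q$ satisfies (3.3) for small $D(u)$.

If (a) fails, then (b) and (c) fail for a single problem in which $g$ is a linear isometry.

**Proof:** Theorem 3.2 shows that (a) implies (b) and (c).

Suppose that (2.3) fails for an affine subspace $\mathcal A$ with direction space $N$. Write $z(y)=y-P_{\mathcal A}y$. There is a bounded sequence $a_j\in Q$ with

$$\operatorname{dist}(a_j,Q\cap\mathcal A)>j\|z(a_j)\|^\gamma.$$

In particular, $z(a_j)\to0$.

*Nearly complementary pairs.* Let $y_j$ minimize the coercive function

$$\|z(y)\|^\gamma+j^{-1}\|y-a_j\|$$

over $Q$, and put $z_j=z(y_j)$. Comparison with $a_j$ gives

$$\|z_j\|\le\|z(a_j)\|,\qquad\|y_j-a_j\|<\operatorname{dist}(a_j,Q\cap\mathcal A).$$

Thus $(y_j)$ is bounded, $z_j\ne0$, and $z_j\to0$.

The function $\|z(\cdot)\|^\gamma$ is differentiable at $y_j$, with gradient $\gamma\|z_j\|^{\gamma-2}z_j$. By first-order optimality, the negative of this gradient is within $1/j$ of the normal cone to $Q$ at $y_j$. After rescaling, (F1) gives $v_j$ with

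$$-y_j\in\partial\varphi_Q(v_j),\qquad r_j:=\|z_j-v_j\|=o(\|z_j\|^{2-\gamma}).\tag{4.4}$$

Pass to a subsequence along which $y_j\to\bar w\in Q\cap\mathcal A$ and $\|z_{j+1}\|\le\|z_j\|/2$. Write

$$y_j=\bar w+z_j+c_j,\qquad c_j\in N,\quad c_j\to0,$$

and set $z_\infty=c_\infty=0$.

*The problem.* Let $g$ be a linear isometry of $H$ onto $(N+\mathbb Re_0)^\perp$. Define

$$T(u)=\big\{\bar w+g(u)+c_i+\rho\|g(u)-z_i\|e_0:\ i\in\mathbb N\cup\{\infty\}\big\}.$$

The values are compact, and $T$ is $(1+\rho)$-Lipschitz. The last two summands are orthogonal to the range of $g$, so $T$ is $g$-strongly monotone with $\delta=1$. The pair $(0,\bar w)$ is a solution. The problem is regular because $g$ is linear.

Each $z_j$ lies in the range of $g$; put $u_j=g^{-1}(z_j)$. The element of $T(u_j)$ with index $j$ is $y_j$. All other elements have $e_0$-component at least $\rho\|z_j\|/2$. Lemma 4.1 applies with $w^\circ=y=y_j$ and $v=v_j$. It gives $w_\alpha^*=y_j$ and

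$$D(u_j)\le Cr_j^2=o(\|u_j\|^{4-2\gamma}).$$

Hence (b) fails.

For $\hat w\in Q\cap\mathcal A$, (F1) gives $\langle y_j-\hat w,v_j\rangle\le0$. Therefore

$$\|z_j\|^2=\langle y_j-\hat w,z_j\rangle\le\|y_j-\hat w\|\,r_j.$$

Since $N_0\subset N+\mathbb Re_0$, we have $\Lambda\subset Q\cap\mathcal A$. It follows from (4.4) that

$$\frac{\operatorname{dist}(y_j,\Lambda)}{r_j^{\gamma/(2-\gamma)}}\ge\Big(\frac{\|z_j\|^{2-\gamma}}{r_j}\Big)^{2/(2-\gamma)}\longrightarrow\infty.$$

Hence (c) fails as well. ∎

**Corollary 4.1** Let $Q$ be compact or a cone. Every regular problem has exponent $1/2$ if and only if $Q$ is polyhedral.

**Proof:**

$(\Leftarrow)$: Hoffman's linear error bound for finite systems of linear inequalities [16] gives (2.3) with $\gamma=1$.

$(\Rightarrow)$: We use Klee's theorem [17]: if a finite-dimensional closed convex set $Q$ has $\mathbb R_+(Q-a)$ closed for every $a\in Q$, then its intersections with polytopes are polytopes. For a compact set or a cone, this means that $Q$ is polyhedral.

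If $Q$ is not polyhedral, there are therefore $a\in Q$ and a unit vector $\xi$ that lies in the closure of $\mathbb R_+(Q-a)$ but not in that cone. Then $y_s=P_Q(a+s\xi)=a+s\xi+o(s)$ as $s\downarrow0$. The line $\mathcal A=a+\mathbb R\xi$ meets $Q$ only within $a-\mathbb R_+\xi$. Thus

$$\operatorname{dist}(y_s,\mathcal A)=o(s),\qquad\operatorname{dist}(y_s,Q\cap\mathcal A)\ge s-o(s).$$

Now apply Theorem 4.2 with $\gamma=1$. ∎

**Corollary 4.2** Let $\dim E\ge2$ and $\varphi(x)=\|P_Ex\|_p$. The best exponent over regular problems is $p/(2p+2)$ for $1<p\le2$, and $1/3$ for $2\le p<\infty$. If instead $Q$ is the exponential cone, it is $1/4$.

**Proof:** In the first case $Q$ is the unit ball of $\ell_q$, where $1/p+1/q=1$. Put $\nu=\max\{2,q\}$. By (F3), we need only consider an $\mathcal A$ contained in a supporting hyperplane $\{\ell=1\}$, with $\|\ell\|_p=1$. Take $a\in Q\cap\mathcal A$. The modulus of convexity of $\ell_q$ has power type $\nu$ [18], so every $y\in Q$ satisfies

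$$\|y-a\|^\nu\le C\big(1-\|(y+a)/2\|_q\big)\le C(1-\ell(y))\le C\operatorname{dist}(y,\mathcal A).$$

Thus $\gamma=1/\nu$ is valid. In a coordinate plane, the tangent line at $(1,0)$ has contact of order $q$, and the tangent line at $2^{-1/q}(1,1)$ has contact of order $2$. So no larger $\gamma$ is valid.

The exponential cone is the closure of $\{(a,b,c):b>0,\ b\exp(a/b)\le c\}$. Its failure to have Hölder error bounds is known [9]. Explicitly, the point $(-1,s,s\exp(-1/s))$ is at distance at least $s$ from the section by $\{c=0\}$. Theorems 3.1 and 4.2 now give all the assertions. ∎

## 5. The error bounds of problems with a semidefinite constraint

Let $\mathbb S^n$ be the space of symmetric matrices with the trace inner product, and let $\mathbb S^n_+$ be its positive semidefinite cone.

### 5.1 The D-gap function

The next lemma is due to Sturm [8]. We include its short proof.

**Lemma 5.1** The cone $\mathbb S^n_+$ has $2^{1-n}$-Hölder sections.

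**Proof:** The case $n=1$ is immediate. For $n>1$, by (F3) we may assume that $\mathcal A$ contains no positive definite matrix. Separation gives a nonzero $W\succeq0$ orthogonal to all elements of $\mathcal A$. Let $\xi$ be a unit eigenvector of $W$ with positive eigenvalue.

For bounded $Y\succeq0$, put $\varepsilon=\operatorname{dist}(Y,\mathcal A)$. Then

$$\|Y\xi\|^2\le C\xi^TY\xi\le C\langle W,Y\rangle\le C\varepsilon.$$

Hence the compression $Y'$ of $Y$ to $\xi^\perp$ is within $C\sqrt\varepsilon$ of $Y$. The space $E'=\{Z:Z\xi=0\}\cong\mathbb S^{n-1}$ contains $\mathcal A\cap\mathbb S^n_+$. By (F2), $\operatorname{dist}(Y',\mathcal A\cap E')\le C\sqrt\varepsilon$. Apply the induction hypothesis in $E'$. ∎

For $n\ge2$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and define $A:\mathbb R^n\to\mathbb S^n$ by

$$Au=\operatorname{Diag}(u)-\frac12\sum_{i=2}^{n-1}u_i(e_1e_{i+1}^T+e_{i+1}e_1^T).$$

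The equation $A^*Y=e_1$ is a form of Sturm's example. It reads

$$Y_{11}=1,\qquad Y_{ii}=Y_{1,i+1}\quad(2\le i<n),\qquad Y_{nn}=0.$$

Working down from the last row shows that its only positive semidefinite solution is $\bar Y=e_1e_1^T$. We need a complementary pair near this solution.

**Lemma 5.2** For small $\sigma>0$ there are $u\in\mathbb R^n$ and $X,Y\succeq0$ with $XY=0$ and $A^*Y=e_1+u$ such that, as $\sigma\to0$,

$$\|Y-\bar Y\|\asymp\sigma,\qquad\|u\|\asymp\sigma^{2^{n-1}},\qquad\|Au-X\|\asymp\sigma^{2^n-1}.$$

**Proof:** Put $y_1=1$, $u_1=0$, $y_n=\sigma^{2^{n-2}}$ and $u_n=y_n^2$. For $i=n-1,\dots,2$, define

$$u_i=2u_{i+1}y_{i+1},\qquad y_i=(y_{i+1}+u_i)^{1/2}.$$

Set

$$Y=yy^T,\qquad X=\sum_{i=2}^nu_i(e_i-y_ie_1)(e_i-y_ie_1)^T.$$

Then $Xy=0$ and $A^*Y=e_1+u$. Downward induction gives

$$y_i\sim\sigma^{2^{i-2}},\qquad u_i\sim2^{n-i}\sigma^{2^n-2^{i-1}}\qquad(2\le i\le n).$$

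This proves the first two estimates. For $2\le i<n$ we have $X_{1,i+1}=-u_i/2$. Hence the only nonzero entries of $X-Au$ are

$$X_{11}=\sum_{i=2}^nu_iy_i^2\asymp\sigma^{2^n},\qquad X_{12}=X_{21}=-u_2y_2.$$

Since $u_2y_2\asymp\sigma^{2^n-1}$, the third estimate follows. ∎

**Theorem 5.1** Identify $E$ with $\mathbb S^n$, and let $\varphi$ be the indicator function of $\{x:P_Ex\succeq0\}$. For every kernel, every regular problem has exponent

$$\theta_n=\frac{2^{n-2}}{2^n-1}.$$

For the quadratic kernel and any $0<\alpha<\beta$, no exponent in $(\theta_n,\frac12]$ is valid for all regular problems.

**Proof:** Here $Q=\mathbb S^n_+$. Lemma 5.1 and Theorem 3.2 give the exponent $1/(4-2^{2-n})=\theta_n$. For $n\ge2$, the matrices $Y$ of Lemma 5.2 violate (2.3) for every $\gamma>2^{1-n}$. Apply Theorem 4.2. ∎

### 5.2 KKT systems

Let $F:\mathbb R^l\to\mathbb R^l$ be $C^1$ and $G:\mathbb R^l\to\mathbb S^n$ be $C^2$. Consider

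$$F(u)=G'(u)^*Y,\qquad G(u)\succeq0,\quad Y\succeq0,\quad\langle G(u),Y\rangle=0.\tag{5.1}$$

When $F$ is a gradient, this is the KKT system of a nonlinear semidefinite program. With $\Pi$ denoting the projection onto $\mathbb S^n_+$, its natural residual is

$$R(u,Y)=\|F(u)-G'(u)^*Y\|+\|G(u)-\Pi(G(u)-Y)\|.$$

Fix a solution $(\bar u,\bar Y)$. Put $\bar X=G(\bar u)$, let $P$ be the orthogonal projection onto $\ker\bar X$, and let $\bar X^\dagger$ be the pseudoinverse. In this subsection, $\Lambda$ is the set of all multipliers at $\bar u$.

For $\xi\in\mathbb R^l$ write $B=G'(\bar u)\xi$. The standard second-order sufficient condition [10,11] requires

$$\langle F'(\bar u)\xi,\xi\rangle-\langle\bar Y,G''(\bar u)[\xi,\xi]\rangle+2\langle\bar Y,B\bar X^\dagger B\rangle>0\tag{5.2}$$

for all $\xi\ne0$ with $PBP\succeq0$ and $\langle\bar Y,B\rangle=0$.

**Theorem 5.2** Assume (5.2), and let $m=\dim\ker\bar X\ge1$. For all $(u,Y)$ near $(\bar u,\bar Y)$,

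$$\|u-\bar u\|\le CR(u,Y)^{2^{m-1}/(2^m-1)},\qquad\operatorname{dist}(Y,\Lambda)\le CR(u,Y)^{1/(2^m-1)}.$$

For every $m\ge2$, there is a strongly convex quadratic semidefinite program, with a Slater point and a unique multiplier, for which neither exponent can be increased.

**Proof:** Put $\gamma=2^{1-m}$, $d=\|u-\bar u\|$, $R=R(u,Y)$ and $\varepsilon=d+R$. Let

$$X=\Pi(G(u)-Y),\qquad Z=\Pi(Y-G(u)).$$

Then $XZ=0$ and $\|X-G(u)\|=\|Z-Y\|\le R$.

Since $\bar XZ=(\bar X-X)Z=O(\varepsilon)$, we have $Z-PZP=O(\varepsilon)$. Hence $G'(\bar u)^*(PZP)-F(\bar u)=O(\varepsilon)$. Apply (F2) and Lemma 5.1 to the symmetric matrices on $\ker\bar X$. This gives $\hat Y\in\Lambda$ with

$$\|Z-\hat Y\|\le C\varepsilon^\gamma.\tag{5.3}$$

Both bounds will therefore follow from $d^{2-\gamma}\le CR$.

Suppose this fails. Then there is a sequence $(u,Y)\to(\bar u,\bar Y)$ with $d>0$ and $R=o(d^{2-\gamma})$. Along a subsequence,

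$$(u-\bar u)/d\to\xi\ne0,\qquad(X-\bar X)/d\to B=G'(\bar u)\xi.$$

We have $PBP=\lim PXP/d\succeq0$, and so $\langle\bar Y,B\rangle\ge0$. On the other hand,

$$\langle\bar Y,B\rangle=\lim\langle Z,X-\bar X\rangle/d=-\lim\langle Z,\bar X\rangle/d\le0.$$

Thus (5.2) applies to $\xi$. We now evaluate $I=\langle Z-\hat Y,X-\bar X\rangle$ in two ways.

First, $X-\bar X=G'(\bar u)(u-\bar u)+O(d^2+R)$, and (5.3) gives $\|Z-\hat Y\|(d^2+R)=o(d^2)$. Also,

$$G'(\bar u)^*(Z-\hat Y)=F(u)-F(\bar u)-(G'(u)-G'(\bar u))^*Z+O(R).$$

Consequently,

$$I/d^2\to\langle F'(\bar u)\xi,\xi\rangle-\langle\bar Y,G''(\bar u)[\xi,\xi]\rangle.\tag{5.4}$$

Second, complementarity gives $I=-\langle Z,\bar X\rangle-\langle\hat Y,X\rangle$. Since $XZ=ZX=0$,

$$\langle Z,\bar X\rangle=\operatorname{tr}\big(\bar X^\dagger(X-\bar X)Z(X-\bar X)\big)=d^2\langle\bar Y,B\bar X^\dagger B\rangle+o(d^2).$$

Split $X$ into blocks according to the range and the kernel of $\bar X$. The Schur complement inequality $X_{22}\succeq X_{21}X_{11}^{-1}X_{12}$ and the convergence $\hat Y\to\bar Y$ give

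$$\langle\hat Y,X\rangle\ge d^2\langle\bar Y,B\bar X^\dagger B\rangle+o(d^2).$$

If $\bar X=0$, this just follows from $\langle\hat Y,X\rangle\ge0$. Hence $\lim I/d^2\le-2\langle\bar Y,B\bar X^\dagger B\rangle$. Together with (5.4), this contradicts (5.2).

For sharpness, take $n=m$ and consider

$$\text{minimize }\ \tfrac12\|u\|^2+u_1\quad\text{subject to }Au\succeq0.$$

Its solution is $\bar u=0$, with the unique multiplier $\bar Y=e_1e_1^T$. The left side of (5.2) is $\|\xi\|^2$, and $(s,1,\dots,1)$ is a Slater point for large $s$.

The pairs $(u,Y)$ of Lemma 5.2 satisfy the first equation of (5.1) exactly. Since the matrix $X$ of that lemma satisfies $X=\Pi(X-Y)$,

$$R(u,Y)\le2\|Au-X\|\le C\sigma^{2^m-1}.$$

But $\|u\|\asymp\sigma^{2^{m-1}}$ and $\|Y-\bar Y\|\asymp\sigma$. Neither exponent can be increased. ∎
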